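# Exact thresholds for the strong oracle property in Cox's model with NP-dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalized estimator has the strong oracle property if, with probability tending to one, it equals the estimator computed from the true submodel. For Cox's model with nonpolynomial (NP) dimensionality, this has been known for some local maximizer, under sufficient conditions that are at best sharp in order. We determine, with exact constants, when it holds for the global maximizer. For SCAD, MCP and similar penalties, and for correlated time-dependent sub-Gaussian covariates, we define three explicit indices. The property holds if all three exceed one. Under mild regularity, it fails if one of them is below one. A suitably tuned MCP attains the information-theoretic threshold for variable selection, including its constant. For bounded covariates, sparsity $n^\alpha$ and dimension $\exp(n^\delta)$, the results cover $\alpha+\delta<1$ and $2\alpha<1+\delta$, and neither inequality can be reversed.

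## 1. Introduction

Survival studies often record far more covariates than patients, although only a small number $s$ of the $p$ covariates affect the hazard. Folded concave penalties such as SCAD [Fan and Li (2001)] and MCP [Zhang (2010)] aim to reproduce the fit that would be obtained if these covariates were known. Bradic, Fan and Jiang (2011) proved such a strong oracle property for Cox's model with $\log p=O(n^\delta)$. Their theorem concerns some local maximizer and needs a penalty level $\lambda\gg(\log p)/\sqrt n$. They raised the question of global optimality when $p\gg n$.

Later work reached the order $\lambda\asymp\sqrt{\log p/n}$. For the LASSO, Huang et al. (2013) proved oracle inequalities, and Lv et al. (2018) studied sign consistency under incoherence. The closest result is due to Fan, Gong and Sun (2021). They prove the strong oracle property of a two-stage algorithm for bounded covariates and $n\ge Cs^2\log p$, assuming local convexity and a sup-norm bound on the oracle's error. Nishiyama (2026) treats another two-stage method with fixed $s$.

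More is known for linear regression. Zhang and Zhang (2012) give sufficient conditions for global optimality of the oracle. Sharp selection constants were found by Jin, Zhang and Zhang (2014) for sparse Gram matrices, and by Roy, Tewari and Zhu (2022) for best subset selection with independent covariates and $s=O(\log p)$. We know of no comparable result for the partial likelihood.

This paper gives necessary and sufficient conditions with exact constants. They apply to the global maximizer over a set containing all models of size up to nearly $n/\log p$, and no convexity or irrepresentable condition is imposed. For bounded covariates and a sufficiently strong penalty, the restriction on model size can be dropped. We also show that MCP attains the minimax selection threshold. The admissible sparsity approaches $n^{2/3}$, and we prove that this range cannot be enlarged.

### 1.1. Model setup

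Let $(X_i(\cdot),T_i,T_i^c)$, $i\le n$, be i.i.d. copies of a left-continuous covariate process in $\mathbb R^p$, a survival time and a censoring time. Given $X(\cdot)$ and $T^c$, the time $T$ has hazard
$$\lambda_0(t)\exp\{\beta^{*T}X(t)\}.$$
The study ends at time $\tau$, and $\Lambda_0(t)=\int_0^t\lambda_0$. Let $S$ be the support of $\beta^*$, with $1\le s=|S|<p$, and let $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. The model may change with $n$.

Put $Y_i(t)=1\{T_i\wedge T_i^c\ge t\}$. Let $t_1<t_2<\cdots$ be the observed failure times in $[0,\tau]$, and let $(k)$ be the subject failing at $t_k$. Let $w_k(\beta)$ be the probability vector with entries proportional to $Y_i(t_k)e^{\beta^TX_i(t_k)}$. The log partial likelihood and its penalized version are
$$Q(\beta)=\sum_k\log w_{k,(k)}(\beta),\qquad \mathcal C(\beta)=Q(\beta)-n\mathcal P(\beta),\qquad \mathcal P(\beta)=\sum_{j=1}^p p_\lambda(|\beta_j|).$$
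The oracle estimator $\hat\beta^o$ maximizes $Q$ over the vectors supported in $S$.

### 1.2. Counting process representation

Let $N_i(t)=1\{T_i\le t\wedge T_i^c\}$. Then $dM_i=dN_i-Y_ie^{\beta^{*T}X_i}d\Lambda_0$ defines orthogonal martingales. Write $\bar N=\sum_iN_i$ and $\bar M=\sum_iM_i$. Integrals are over $[0,\tau]$.

Let $\bar X(t)$ and $V_n(t)$ be the mean and covariance of the $X_i(t)$ under weights proportional to $Y_i(t)e^{\beta^{*T}X_i(t)}$. Both are set to zero if nobody is at risk. Let $s^{(0)}(t)=EY(t)e^{\beta^{*T}X(t)}$, and let $\bar x(t)$ and $V(t)$ be the corresponding weighted population mean and covariance. With $U=\nabla Q$, the score, observed information and Fisher information are
$$\xi=U(\beta^*)=\sum_i\int(X_i-\bar X)\,dM_i,\qquad H=\int V_n\,d\bar N,\qquad \Sigma=\int Vs^{(0)}d\Lambda_0 .$$

### 1.3. Choice of the penalty function

**Condition 1.** $p_\lambda(t)=\lambda^2\phi(t/\lambda)$ for a fixed concave function $\phi$ with $\phi(0)=0$ and $\phi(t)/t\to1$ as $t\downarrow0$. For some $a>0$, $\phi$ is strictly increasing on $[0,a]$ and constant on $[a,\infty)$.

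This covers SCAD, the capped $L_1$ penalty and MCP, for which $\phi(t)=t-t^2/(2a)$ on $[0,a]$. Note that $\phi(t)\ge\phi(1)\min(t,1)$. Define
$$L=n\lambda^2,\qquad \Phi(z)=\sum_j\phi(|z_j|),\qquad \mu(\sigma)=\inf_{t>0}\Big\{\frac{\phi(t)}{\sigma t}+\frac{\sigma t}{2}\Big\}.$$
The function $\mu$ is a rescaled form of the threshold level of Zhang and Zhang (2012). It is positive, continuous and nonincreasing. For MCP and SCAD,
$$\mu(\sigma)=\min\{1/\sigma,\sqrt{2\phi(a)}\}.\tag{1}$$
For MCP this is a direct calculation. SCAD lies between MCP with parameter $a+1$ and $\min\{t,\phi(a)\}$, which gives the other case.

Section 2 contains deterministic tools and Section 3 the probability bounds. The main result is Theorem 4.3 in Section 4. Section 5 gives lower bounds.

## 2. Identification

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|u\|_\Sigma^2=u^T\Sigma u$. The coordinate vectors are $e_j$, and a subvector $u_J$ is padded with zeros when needed. Let $[x]_M$ be $x$ clipped to $[-M,M]$, let $\psi(x)=e^x-1-x\ge0$, and put $\|v\|_*=\max_{i,k}|v^TX_i(t_k)|$.

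To compare the oracle with distant competitors we use
$$D(\beta,u)=Q(\beta)+u^TU(\beta)-Q(\beta+u)=\sum_k\log E_{w_k(\beta)}\exp\{u^T(X-E_{w_k(\beta)}X)\}.$$
Here $E_{w_k}$ averages over the values $X_i(t_k)$. The $k$th term is the Kullback–Leibler divergence $\mathrm{KL}(w_k(\beta),w_k(\beta+u))$. The function $D(\beta,\cdot)$ is convex, nonnegative and zero at the origin.

The first lemma linearizes the score without requiring $h^TX_i$ to be small.

**Lemma 2.1.** *For all $h$ and $v$,*
$$|v^T\{U(\beta^*+h)-\xi+Hh\}|\le2\|v\|_*D(\beta^*,h).$$

*Proof.* Fix $k$. Put $w=w_k(\beta^*)$, $w'=w_k(\beta^*+h)$, $d=\mathrm{KL}(w,w')$ and $\tilde X=X-E_wX$. On the risk set,
$$w'/w=e^f=1+f+\psi(f),\qquad f=h^T\tilde X-d.$$
Averaging under $w$ gives $E_w\psi(f)=d$. Multiplying first by $v^T\tilde X$ gives
$$E_{w'}v^T\tilde X=v^TV_n(t_k)h+E_w\{\psi(f)v^T\tilde X\}.$$
Since $\psi\ge0$, the last term is at most $2\|v\|_*d$ in absolute value. Finally, $U(\beta^*+h)-\xi=-\sum_kE_{w'}\tilde X$. ∎

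**Lemma 2.2.** *Let $H_M(v)=\sum_k\operatorname{var}_{w_k(\beta^*)}([v^TX]_M)$ and $0<b\le1/(2M)$. For an absolute constant $C$,*
$$2b^{-2}D(\beta^*+h,bv)\ge H_M(v)-C\{nM^3b+M^2\sqrt{nD(\beta^*,h)}\}.$$
*If $\|v\|_*\le M$, the reverse inequality holds with $+C$ in place of $-C$.*

*Proof.* Keep $w,w',d$ as above, and put $g=v^TX$ and $\bar g=E_{w'}g$. The $k$th term of $D(\beta^*+h,bv)$ is $\log\{1+E_{w'}\psi(b(g-\bar g))\}$.

The difference $[g]_M-[\bar g]_M$ lies between $0$ and $g-\bar g$, so substituting it for $g-\bar g$ cannot increase $\psi$. Its absolute value is at most $2M$. Use $|\psi(x)-x^2/2|\le|x|^3$ for $|x|\le1$, and $\log(1+y)\ge y-y^2/2$ for $y\ge0$. The $k$th term is then at least
$$\tfrac12b^2\{\operatorname{var}_{w'}([g]_M)-CM^3b\}.\tag{2}$$
Replacing $w'$ by $w$ changes the variance by at most $3M^2\|w-w'\|_1\le3M^2\sqrt{2d}$, by Pinsker's inequality. Sum over $k$ and apply the Cauchy–Schwarz inequality. If $\|v\|_*\le M$, clipping has no effect, and $\log(1+y)\le y$ gives the reverse bound. ∎

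The next lemma compares a folded concave penalty with an $L_0$ penalty without losing a constant. It is a randomized form of the exact relaxation of Soubies, Blanc-Féraud and Aubert (2015).

**Lemma 2.3.** *Let $f$ be twice differentiable with $\partial_j^2f\ge-\sigma^2$ for all $j$. Let $0<\kappa\le1$ and $\nu=\kappa\mu(\sigma)/\sigma$. Obtain $\tilde u$ from $u$ by independently replacing each entry with $|u_j|<\nu$ by $\nu\operatorname{sgn}(u_j)$ with probability $|u_j|/\nu$, and by zero otherwise. Then*
$$f(u)\le\kappa\Phi(u)+E\{f(\tilde u)-\tfrac12\kappa^2\mu(\sigma)^2\|\tilde u\|_0\}.$$

*Proof.* Since $E\tilde u=u$, Taylor's formula, applied one coordinate at a time, gives $f(u)\le Ef(\tilde u)+\frac12\sigma^2\sum_j\operatorname{var}(\tilde u_j)$. If $t=|u_j|\le\nu$, the definition of $\mu$ yields
$$\tfrac12\sigma^2\operatorname{var}(\tilde u_j)+\tfrac12\kappa^2\mu^2P(\tilde u_j\ne0)=\kappa\mu\sigma t-\tfrac12\sigma^2t^2\le\kappa\phi(t).$$
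If $t>\nu$, the left side has the same value as at $t=\nu$, and $\phi(t)\ge\phi(\nu)$. ∎

## 3. A sharp large deviation result

**Condition 2.** For a constant $C_0$:

(i) $v^TX(t)$ has sub-Gaussian norm at most $C_0\|v\|$ for all $v$ and $t$;

(ii) $\|\beta^*\|\le C_0$, $\Lambda_0(\tau)\le C_0$ and $P(T^c\ge\tau)\ge1/C_0$;

(iii) $\lambda_{\min}(\Sigma)\ge1/C_0$.

Unbounded covariates and hazard ratios are allowed. Below, $c$ and $C$ denote positive constants that do not depend on $n$. The cumulative hazard has bounded mean, so Markov's inequality gives $P\{Y(\tau)=1\}\ge c$. The Cauchy–Schwarz inequality then gives $c\le s^{(0)}(t)\le C$ and $\|\bar x(t)\|+\|V(t)\|+\|\Sigma\|\le C$.

**Condition 3.** For a constant $\gamma>0$, we have $L\ge n^\gamma$, $\log p\le C_0L$ and $s\lambda^2\le n^{-4\gamma}$.

The constant $\gamma$ may be arbitrarily small. Put
$$m=n^{-3\gamma}/\lambda^2\ge n^\gamma s,\qquad m'=n^\gamma m,\qquad \omega=n^\eta.$$
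We write $x\lesssim y$ if $x\le\omega^Ay$ for all large $n$, where $A$ is an absolute constant. We fix $\eta>0$ so small that $A\eta<\gamma/10$ for the finitely many $A$ that occur. All $o(1)$ terms are nonrandom and uniform in the vectors and indices involved.

An event holds *with overwhelming probability* (w.o.p.) if, for large $n$, it fails with probability at most $\exp(-c\log^2n)$, and at most $\exp(-n^c)$ when $\beta^{*T}X(t)$ is bounded by a constant.

Standard inequalities are used in their textbook forms [Boucheron, Lugosi and Massart (2013)]. We need two more.

- A martingale starting at zero, with jumps bounded by $b_1$ and predictable variation at most $b_2$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2b_1x+2b_2)\}$ [van de Geer (1995), Lemma 2.1].
- A sum of $n$ independent centered symmetric $p\times p$ matrices, each of norm at most $b$, has norm above $x$ with probability at most $2p\exp\{-x^2/(8nb^2)\}$ [Tropp (2012), Theorem 1.3].

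**Lemma 3.1.** *Under Condition 2, if $1_{B_t}$ is predictable, then*
$$P(B_{t_k}\text{ occurs for some }k)\le Cn\sup_tP(B_t)^{1/2}.$$

*Proof.* The probability is at most $E\int1_{B_t}d\bar N=\sum_i\int E(1_{B_t}Y_ie^{\beta^{*T}X_i})\,d\Lambda_0$. Apply the Cauchy–Schwarz inequality. ∎

In particular, for any finite nonrandom family $\mathcal V$ of unit vectors, w.o.p.
$$\max_{v\in\mathcal V}\|v\|_*\le C\sqrt{\log|\mathcal V|+\omega}.\tag{3}$$

Lemma 3.1 also shows that w.o.p. $e^{\beta^{*T}X_i(t_k)}\le\omega$ for all $i,k$. On this event $Q$ is unchanged if $Y_i(t)$ and $dN_i(t)$ are multiplied by $1\{e^{\beta^{*T}X_i(t)}\le\omega\}$. The modified processes are i.i.d., their intensities have the same form, and $N_i(\tau)\le1$. The quantities $s^{(0)},\bar x,V,\Sigma$ change by $o(1)$ in norm, uniformly in $t$, which affects none of our theorems. We therefore assume, in the next two lemmas and in the proofs of Theorems 3.1 and 4.1–4.3, that
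$$Y_i(t)e^{\beta^{*T}X_i(t)}\le\omega.\tag{4}$$

**Lemma 3.2.** *Assume Conditions 2 and 3 and (4). Fix $t$, a unit vector $v$ and $\omega\le y\le n^{1-\gamma}$. With probability at least $1-e^{-4y}$,*
$$|v^T\{\bar X(t)-\bar x(t)\}|+|v^T\{V_n(t)-V(t)\}v|\lesssim\sqrt{y/n}.\tag{5}$$
*With probability at least $1-e^{-y}$, $|v^T(H-n\Sigma)v|\lesssim\sqrt{ny}$.*

*Proof.* For $l=0,1,2$, the variables $Y_ie^{\beta^{*T}X_i}(v^TX_i)^l$ have subexponential norm at most $C\omega$. Bernstein's inequality and $s^{(0)}\ge c$ give (5).

By Lemma 3.1, (5) holds at every $t_k$ except with probability $Cne^{-2y}$. Also $\sum_kv^TV(t_k)v=\sum_i\int v^TVv\,dN_i$ is a sum of bounded i.i.d. terms with mean $v^T\Sigma v$. Hoeffding's inequality completes the proof. ∎

**Lemma 3.3.** *Under the same assumptions, let $\mathcal K=\{v:\|v\|=1,\ \|v\|_1^2\le m'\}$. W.o.p.,*
$$\operatorname{var}_{w_k(\beta^*)}([v^TX]_\omega)=v^TV(t_k)v+o(1)\quad\text{for all $k$ and }v\in\mathcal K.\tag{6}$$
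*Moreover, w.o.p., for all $v\in\mathcal K$, $0<b\le n^{-\gamma}$ and $h$ with $D(\beta^*,h)\lesssim s$,*
$$D(\beta^*+h,bv)\ge nb^2\{\tfrac12\|v\|_\Sigma^2+o(1)\},\tag{7}$$
*and the reverse inequality also holds if $\|v\|_*\le\omega$.*

*Proof.* Fix $t$ and $l\in\{1,2\}$. Consider the largest deviation, over $v\in\mathcal K$, of $n^{-1}\sum_iY_ie^{\beta^{*T}X_i}[v^TX_i]_\omega^l$ from its mean. By symmetrization with random signs $r_i$ and the contraction principle, its expectation is at most
$$C\omega^2\sqrt{m'}\,E\Big\|n^{-1}\sum_ir_iX_i(t)\Big\|_\infty\le C\omega^2\sqrt{m'\log p/n}\lesssim n^{-\gamma}.$$
By the bounded differences inequality, the deviation is $o(1)$ except with probability $e^{-\omega}$. Hoeffding's inequality gives the same for $l=0$. Clipping changes the population moments by $o(1)$. Lemma 3.1 now gives (6).

The matrix inequality, applied to the matrices $\int V\,dN_i-\Sigma$, gives $\|\sum_kV(t_k)-n\Sigma\|=o(n)$ w.o.p. Hence $H_\omega(v)=n\|v\|_\Sigma^2+o(n)$ on $\mathcal K$. Apply Lemma 2.2 with $M=\omega$, noting that $s/n\le n^{-5\gamma}$. ∎

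The following theorem finds the size of the largest scores with the correct constant. Its lower bound needs no independence between covariates.

**Theorem 3.1.** *Assume Conditions 2 and 3.*

*(a) For any nonrandom family of at most $e^{\sqrt\omega}$ unit vectors $v$, w.o.p. all of them satisfy $|v^T\xi|\le C\sqrt{n\omega}$.*

*(b) W.o.p., $\xi_B^T\Sigma_{BB}^{-1}\xi_B\le2n|B|\{\log p+o(L)\}$ for all $B$ with $|B|\le m'$.*

*(c) Suppose $\log p\ge cL$. Let $J$ be nonrandom, with $\log|J|\sim\log p$ and $\Sigma_{jj}\ge\sigma_0^2$ for $j\in J$. Then*
$$\max_{j\in J}\xi_j\ge\{\sigma_0-o_P(1)\}\sqrt{2n\log p}.$$

*Proof.* We use the decomposition of Bradic, Fan and Jiang (2011),
$$\xi=\sum_i\varepsilon_i-\int(\bar X-\bar x)\,d\bar M,\qquad \varepsilon_i=\int(X_i-\bar x)\,dM_i.$$
The $\varepsilon_i$ are i.i.d. and centered, with covariance $\Sigma$. For a unit vector $v$, the variable $v^T\varepsilon_i$ has sub-Gaussian norm at most $C\omega$. Indeed, its jump part has $q$th absolute moment at most $\omega\int E|v^T(X-\bar x)|^qd\Lambda_0$, and its compensator is bounded by $\omega\int|v^T(X_i-\bar x)|\,d\Lambda_0$.

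Let $\omega\le y\le n^{1-\gamma}$, put $f=v^T(\bar X-\bar x)$, and let $\zeta\lesssim\sqrt{y/n}$ be the bound in (5). The martingale $\int[f]_\zeta\,d\bar M$ has jumps at most $\zeta$ and predictable variation at most $Cn\omega\zeta^2$. Its absolute value is therefore $\lesssim y$, except with probability $2e^{-2y}$. Since $|f|\le\max_i|v^TX_i|+C$, (5) and the Cauchy–Schwarz inequality give
$$E\Big|\int(f-[f]_\zeta)\,d\bar M\Big|\le Cn^2\omega e^{-2y}.$$
Hence, with probability at least $1-e^{-y}$,
$$\Big|v^T\Big(\xi-\sum_i\varepsilon_i\Big)\Big|\lesssim y.\tag{8}$$

For $|b|\omega\le1$ we have $\log Ee^{bv^T\varepsilon_i}\le b^2\|v\|_\Sigma^2/2+C\omega^3|b|^3$. Chernoff's bound with $b^2=2y/(n\|v\|_\Sigma^2)$, together with (8), yields
$$P\big(|v^T\xi|>\{1+o(1)\}\|v\|_\Sigma\sqrt{2ny}\big)\le3e^{-y}.\tag{9}$$
Taking $y=\omega$ proves (a).

For (b), $(\xi_B^T\Sigma_{BB}^{-1}\xi_B)^{1/2}$ is the maximum of $v^T\xi$ over the $\|\cdot\|_\Sigma$-unit sphere of $\mathbb R^B$. Restricting $v$ to a $1/n$-net, of size at most $(3n)^{|B|}$, loses at most a factor $1-1/n$. Apply (9) with $y=|B|\{\log(3np)+\omega\}\le Cn^{1-2\gamma}$ and take a union bound.

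For (c), each row of $\Sigma$ has at most $Cn^2$ entries above $1/n$ in absolute value. A greedy choice gives $J'\subset J$ with $\log|J'|\sim\log p$ and $|\Sigma_{jl}|\le1/n$ for distinct $j,l\in J'$. For $Z\sim N(0,n\Sigma)$, the Sudakov–Fernique inequality gives
$$E\max_{j\in J'}Z_j\ge\{\sigma_0-o(1)\}\sqrt{2n\log p}.$$

We transfer this bound by Lindeberg's method, as in Chatterjee (2005). Let $b=(\log p/n)^{1/3}$ and $F(x)=b^{-1}\log\sum_{j\in J'}e^{bx_j}$, so that $0\le F(x)-\max_{J'}x_j\le nb^2$. The gradient $\pi=\nabla F$ is a probability vector. By Jensen's inequality,
$$\pi_j(x+tz)\le\pi_j(x)\exp[bt\{z_j-\pi(x)^Tz\}].$$
Let $z$ be distributed as $\varepsilon_1$ or as $N(0,\Sigma)$. Since $b\omega\to0$, for fixed $x$, $t\in[0,1]$ and $l=2,3$,
$$E\sum_j\pi_j(x+tz)|z_j|^l\le C\omega^l.$$

The third derivative of $t\mapsto F(x+tz)$ is at most $8b^2\sum_j\pi_j|z_j|^3$ in absolute value. Replacing the summands one at a time therefore gives $|EF(\sum_i\varepsilon_i)-EF(Z)|\le Cnb^2\omega^3$. The squared first derivative is at most $\sum_j\pi_jz_j^2$, so the Efron–Stein inequality gives $\operatorname{var}F(\sum_i\varepsilon_i)\le Cn\omega^2$. As $nb^2=\sqrt{n\log p}\,(\log p/n)^{1/6}$, all these errors are $o_P(\sqrt{n\log p})$. Finally, apply (8) to each $e_j$ with $y=2\log p$. ∎

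## 4. Strong oracle property

**Condition 4.** $Ks\le n^{1-\gamma}\lambda$. Here $K\ge1$ is an almost sure bound on $\sup_t\|X(t)\|_\infty$, or else $K=\sqrt{\log(2p)}$, in which case no bound is assumed.

Let $s=n^\alpha$, $\log p=n^\delta$ with $\delta>0$, and $\lambda\asymp\sqrt{\log p/n}$. For bounded covariates, Conditions 3 and 4 amount to $\alpha+\delta<1$ and $2\alpha<1+\delta$. For unbounded covariates they amount to $\alpha+\delta<1$ and $\alpha<1/2$. By comparison, $s^2\log p\ll n$ means $2\alpha+\delta<1$.

**Theorem 4.1 (Estimation loss).** *Under Conditions 2 and 3, w.o.p. $\hat\beta^o$ exists and is unique, and $h=\hat\beta^o-\beta^*$ satisfies*
$$\|h\|\lesssim\sqrt{s/n},\qquad D(\beta^*,h)\lesssim s,\qquad |q^Th|\lesssim n^{-1/2}+s/n.$$
*The last bound holds simultaneously over any nonrandom family of at most $n^4$ unit vectors $q$. If Condition 4 also holds, then w.o.p.*
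$$\|h\|_\infty=o(\lambda),\qquad \|U(\hat\beta^o)-\xi\|_\infty=o(n\lambda).\tag{10}$$

*Proof.* Unit vectors supported in $S$ belong to $\mathcal K$. By Theorem 3.1(a) and (7), every $g$ supported in $S$ with $\|g\|\le n^{-\gamma}$ satisfies
$$Q(\beta^*+g)-Q(\beta^*)\le C\sqrt{ns\omega}\,\|g\|-cn\|g\|^2.$$
By concavity, a maximizer exists with $\|h\|\le C\sqrt{s\omega/n}$. Then $D(\beta^*,h)\le h^T\xi\lesssim s$, and (7) at $\hat\beta^o$ gives uniqueness.

Lemma 2.1 gives
$$|v^T\{U(\hat\beta^o)-\xi+n\Sigma h\}|\le|v^T(H-n\Sigma)h|+2\|v\|_*D(\beta^*,h).\tag{11}$$
For a fixed $v$ of bounded norm, use Lemma 3.2, polarization and a $1/2$-net of the unit sphere of $\mathbb R^S$. They show that $|v^T(H-n\Sigma)h|\lesssim\sqrt{ny}\,\|h\|$ except with probability $2\cdot5^se^{-y}$.

First take $v=\Sigma_{SS}^{-1}q_S$ and $y=2s+\omega$. By (3), the right side of (11) is $\lesssim s$. Since $v^TU(\hat\beta^o)=0$ and $v^T\Sigma h=q^Th$, Theorem 3.1(a) gives the bound on $q^Th$. Under Condition 4 this bound is $o(\lambda)$, so $\|h\|_\infty=o(\lambda)$.

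At most $Csn^2$ indices $j$ have $\|\Sigma_{Sj}\|>1/n$. Apply the same bound in the directions $\Sigma_{Sj}$ for these $j$. For all other $j$ we have $|(\Sigma h)_j|\le1/n$. Thus $\|\Sigma h\|_\infty=o(\lambda)$.

Now take $v=e_j$ and $y=2s+\log p+\omega$. Uniformly in $j$, the right side of (11) is $\lesssim\sqrt{sL}+Ks\le2n^{1-\gamma}\lambda$. This proves (10). ∎

Let $\sigma^2=\max_{j\notin S}\Sigma_{jj}$. The three indices are
$$\Gamma_1=\frac{\beta_{\min}}{a\lambda},\qquad \Gamma_2=\frac{\lambda\,\mu(\sigma)}{\sqrt{2\log p/n}},\qquad \Gamma_3=\inf_{\beta:\,\mathcal P(\beta)<\mathcal P(\beta^*)}\frac{\|\beta-\beta^*\|_\Sigma^2}{2\{\mathcal P(\beta^*)-\mathcal P(\beta)\}}.$$
The inequality $\Gamma_1>1$ says that no true coefficient is shrunk. The inequality $\Gamma_2>1$ says that no noise covariate can enter on its own. The inequality $\Gamma_3>1$ says that $\beta^*$ wins in the noiseless quadratic problem. We shall see that no joint move of true and noise coefficients creates a further obstruction.

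The next condition is used only in converse statements. It holds, for instance, if $p\ge2s$ and the noise covariates are scaled to have equal information.

**Condition 5.** $\Sigma_{jj}=\sigma^2-o(1)$ on a set $J\subset S^c$ with $\log|J|\sim\log p$.

From now on $\epsilon\in(0,1)$ is an arbitrary constant. We first settle the local form of the property.

**Theorem 4.2 (Local optimality).** *Assume Conditions 1–4.*

*(a) If $\Gamma_1\ge1+\epsilon$ and $\lambda\ge(1+\epsilon)\sigma\sqrt{2\log p/n}$, then w.o.p. $\hat\beta^o$ has support $S$ and is a strict local maximizer of $\mathcal C$.*

*(b) Suppose that $\Gamma_1\le1-\epsilon$, or that Condition 5 holds and $\lambda\le(1-\epsilon)\sigma\sqrt{2\log p/n}$. Then the probability that $\hat\beta^o$ is a local maximizer with support $S$ tends to zero.*

*Proof.* (a) By (10), the penalty is locally constant in the coordinates in $S$. By (10) and Theorem 3.1(b), $\|U_{S^c}(\hat\beta^o)\|_\infty<n\lambda$. Since $Q$ is concave and $U_S(\hat\beta^o)=0$, every small move $u$ with $u_{S^c}\ne0$ decreases $\mathcal C$. Small moves within $S$ decrease it because $\hat\beta^o$ is unique.

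(b) In the first case, w.o.p. some $j\in S$ has $|\hat\beta_j^o|<a\lambda$ and $U_j(\hat\beta^o)=0$. If this coordinate is nonzero, shrinking it increases $\mathcal C$ to first order. In the second case, (10) and Theorem 3.1(c) give, with probability tending to one, some $j\notin S$ with $U_j(\hat\beta^o)>n\lambda$. Increasing that coordinate increases $\mathcal C$. ∎

For the global form, let
$$\mathcal B=\{\beta\in\mathbb R^p:\mathcal P(\beta)\le n^{-3\gamma}\}.$$
This set does not depend on $\beta^*$. It contains every vector with at most $m/\phi(a)$ nonzero entries, however large they are. When $\lambda\asymp\sqrt{\log p/n}$, this number is of order $n^{1-3\gamma}/\log p$.

**Theorem 4.3 (Strong oracle).** *Assume Conditions 1–4.*

*(a) If $\min(\Gamma_1,\Gamma_2,\Gamma_3)\ge1+\epsilon$, then w.o.p. $\hat\beta^o$ has the signs of $\beta^*$ and is the unique maximizer of $\mathcal C$ over $\mathcal B$.*

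*(b) The probability that $\hat\beta^o$ has support $S$ and maximizes $\mathcal C$ over $\mathcal B$ tends to zero in each of the following cases:*

*(i) $\Gamma_1\le1-\epsilon$;*

*(ii) $\Gamma_2\le1-\epsilon$, Condition 5 holds, and either $\mu(\sigma)=1/\sigma$ or the covariates are bounded by a constant;*

*(iii) $\Gamma_1\ge1+\epsilon$ and $\Gamma_3\le1-\epsilon$.*

*Proof.* Put $\theta=\beta^*/\lambda$, $\hat\theta=\hat\beta^o/\lambda$, $W=\xi/(n\lambda)$ and $r=\log p/L$. We work on the events of the preceding results, on which $\|W\|_\infty\le C$. The gain from a move $\lambda u$ is
$$R(u)=\frac{\mathcal C(\hat\beta^o+\lambda u)-\mathcal C(\hat\beta^o)}{L}=\frac{u_{S^c}^TU(\hat\beta^o)}{n\lambda}-\frac{D(\hat\beta^o,\lambda u)}{L}-\Phi(\hat\theta+u)+\Phi(\hat\theta).$$
Let $\Delta(u)=\|u\|^2+\Phi(u_{S^c})$. If $\hat\beta^o+\lambda u\in\mathcal B$, then $\Phi(u_{S^c})\le m$, and
$$\|u_{S^c}\|_1\le C\Delta(u),\qquad \|u\|_1^2\le Cm\Delta(u).\tag{12}$$
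The first bound follows from $t\le t^2+\min(t,1)$. For the second, at most $Cm$ indices lie in $S$ or have $|u_j|>1$. The other indices contribute at most $C\Phi(u_{S^c})\le C\sqrt{m\Delta(u)}$ to $\|u\|_1$.

When $\Gamma_1\ge1+\epsilon$, (10) gives the claim about signs and $\Phi(\hat\theta)=\Phi(\theta)$. We also have
$$\Phi(\theta)-\Phi(\theta+u_S)\le C\|u_S\|^2,\qquad |\Phi(\hat\theta+u)-\Phi(\theta+u)|\le o(1)\|u\|^2.\tag{13}$$
Indeed, only indices $j\in S$ with $|u_j|>\epsilon a/2$ contribute, and $\phi$ is bounded and 1-Lipschitz.

We prove (a) in four steps. Let $u\ne0$ and $\hat\beta^o+\lambda u\in\mathcal B$.

*Step 1: reduction to a quadratic problem.* Suppose first that $\|u\|^2>m'$. Then $\Delta(u)\le2\|u\|^2$, so $u/\|u\|\in\mathcal K$ by (12). Convexity of $D$ and (7) with $b=n^{-\gamma}=\lambda\sqrt{m'}$ give $D(\hat\beta^o,\lambda u)\ge cL\sqrt{m'}\|u\|$. Hence
$$R(u)\le C\sqrt m\,\|u\|+Cs-c\sqrt{m'}\|u\|<0.$$

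Now let $\|u\|^2\le m'$. Then $D(\hat\beta^o,\lambda u)/L\ge\frac12\|u\|_\Sigma^2-o(1)\Delta(u)$. For $u/\|u\|\in\mathcal K$ this follows from (7). Otherwise $\|u\|^2<\|u\|_1^2/m'\le o(1)\Delta(u)$, and $D\ge0$ suffices. With (10), (12) and (13),
$$R(u)\le u_{S^c}^TW-\tfrac12\|u\|_\Sigma^2-\Phi(\theta+u)+\Phi(\theta)+o(1)\Delta(u).\tag{14}$$

*Step 2: separating signal from noise.* Let $J_0=S$. Obtain $J_{l+1}$ from $J_l$ by adding every $j$ with $|\Sigma_{ij}|>1/n$ for some $i\in J_l$. For $l_*=\lceil\log n\rceil$,
$$|J_{l_*}|\le s(1+Cn^2)^{l_*}\le e^{\sqrt\omega}.$$
Theorem 3.1(a) therefore gives $\|W_{J_{l_*}}\|_\infty=o(1)$.

Choose $l<l_*$, depending on $u$, with $\|u_{J_{l+1}\setminus J_l}\|^2\le\|u\|^2/l_*$. Put $J=J_l$ and $F=J^c$. Since $m/n\to0$, (12) gives
$$|u_J^T\Sigma u_F|\le C\|u\|^2/\sqrt{l_*}+\|u\|_1^2/n\le o(1)\Delta(u).$$
Thus (14) becomes $R(u)\le-I_1-I_2+o(1)\Delta(u)$, where
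$$I_1=\tfrac12\|u_J\|_\Sigma^2+\Phi(\theta+u_J)-\Phi(\theta),\qquad I_2=\tfrac12\|u_F\|_\Sigma^2+\Phi(u_F)-u_F^TW.$$

*Step 3: the signal part.* The bound $\Gamma_3\ge1+\epsilon$ gives $I_1\ge c\|u_J\|^2$. By (13), also $I_1\ge\Phi(u_{J\setminus S})-C\|u_J\|^2$. A convex combination of these inequalities gives $I_1\ge c\Delta(u_J)$.

*Step 4: the noise part.* By Theorem 3.1(b), every set $B$ satisfies
$$\tfrac12W_B^T\Sigma_{BB}^{-1}W_B\le\{r+o(1)\}|B|+C|B|^2/m'.$$
For $|B|>m'$ this uses only $\|W\|_\infty\le C$.

Apply Lemma 2.3 on $\mathbb R^F$, with $\kappa=1$, to
$$f(z)=(1+\epsilon/2)z^TW-\tfrac12\|z\|_\Sigma^2.$$
Let $B$ be the support of the rounded vector $\tilde u_F$, and take expectations over the rounding only. We have $E|B|\le C\Phi(u_F)\le Cm$ and $E|B|^2\le E|B|(1+E|B|)$. Maximizing $f$ over $\mathbb R^B$ gives
$$Ef(\tilde u_F)\le(1+\epsilon/2)^2\{r+o(1)\}E|B|\le\tfrac12\mu(\sigma)^2E|B|,$$
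because $\Gamma_2=\mu(\sigma)/\sqrt{2r}\ge1+\epsilon$. The lemma yields $f(u_F)\le\Phi(u_F)$, that is,
$$u_F^TW\le(1+\epsilon/2)^{-1}\{\tfrac12\|u_F\|_\Sigma^2+\Phi(u_F)\}.$$
So $I_2\ge c\Delta(u_F)$. Since $\Delta(u)=\Delta(u_J)+\Delta(u_F)$, we obtain $R(u)<0$. This proves (a).

We turn to (b). As $\hat\beta^o$ is an interior point of $\mathcal B$, Theorem 4.2(b) covers case (i), and case (ii) when $\mu(\sigma)=1/\sigma$.

For bounded covariates in case (ii), choose $t>0$ with $\phi(t)/(\sigma t)+\sigma t/2\le(1+\epsilon/2)\mu(\sigma)$. Then $t\le C$. Theorem 3.1(c) gives $j\notin S$ with $W_j\ge\sigma\sqrt{2r}-o_P(1)$. The point $\hat\beta^o+\lambda te_j$ lies in $\mathcal B$. By (10) and the reverse of (7),
$$R(te_j)\ge\sigma t\{\sqrt{2r}-(1+\epsilon/2)\mu(\sigma)-o_P(1)\}.$$
This is positive with probability tending to one, since $\sqrt{2r}\ge\mu(\sigma)/(1-\epsilon)$.

In case (iii), choose a nonrandom $u\ne0$ with
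$$\tfrac12\|u\|_\Sigma^2\le(1-\epsilon/2)\{\Phi(\theta)-\Phi(\theta+u)\}.$$
Then $\|u\|^2\le Cs$, and (13) gives $\Phi(u_{S^c})\le C\|u\|^2$. Thus $\hat\beta^o+\lambda u\in\mathcal B$, $\Delta(u)\le C\|u\|^2$ and $u/\|u\|\in\mathcal K$. By (3), the reverse of (7) applies. By Theorem 3.1(a), $|u_{S^c}^TW|\le o(1)\|u_{S^c}\|_1$. Hence, w.o.p.,
$$R(u)\ge\Phi(\theta)-\Phi(\theta+u)-\tfrac12\|u\|_\Sigma^2-o(1)\|u\|^2>0.\qquad∎$$

If $\Gamma_1\ge1$, then $\Gamma_3\ge a\lambda_{\min}(\Sigma)$ for MCP and $\Gamma_3\ge(a-1)\lambda_{\min}(\Sigma)$ for SCAD. The familiar convexity condition is therefore sufficient for $\Gamma_3>1$. It is not necessary, since for $\Gamma_1\geq1$ we also have $\Gamma_3\ge\lambda_{\min}(\Sigma)a^2(\Gamma_1-1)^2/\{2\phi(a)\}$.

For bounded covariates, we can let models of every size compete. The proof uses the code length argument of Barron and Cover (1991).

**Theorem 4.4 (Global optimality).** *Under the assumptions of Theorem 4.3(a), let the covariates be bounded by a constant $K$, and let $\lambda\mu(K)\ge(1+\epsilon)\sqrt{2\log p/n}$. Then w.o.p. $\hat\beta^o$ is the unique maximizer of $\mathcal C$ over $[-n,n]^p$.*

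*Proof.* For fixed $\beta$, the process $\prod_{t_k\le t}w_{k,(k)}(\beta)/w_{k,(k)}(\beta^*)$ is a nonnegative local martingale. Its drift vanishes because the intensities are proportional to the weights at $\beta^*$, and both sets of weights sum to one. Thus $Ee^{Q(\beta)-Q(\beta^*)}\le1$.

The grid $n^{-2}\mathbb Z^p\cap[-n,n]^p$ has at most $(2n^3p)^l$ points with $l$ nonzero entries. By Markov's inequality, with probability at least $1-2e^{-\omega}$ every grid point satisfies
$$Q(\beta)-Q(\beta^*)\le\|\beta\|_0\log(4n^3p)+\omega.$$
Let $f(z)=\{Q(\lambda z)-Q(\beta^*)\}/L$. Since $\|U\|_\infty\le2Kn$, rounding toward zero gives $f(z)\le\{r+o(1)\}\|z\|_0+1$ whenever $\lambda z\in[-n,n]^p$.

Also $\partial_j^2f\ge-K^2$. Apply Lemma 2.3 with $\sigma=K$ and $\kappa=(1+\epsilon/2)^{-1}$. The rounded vector stays in the cube, so $f(z)\le\kappa\Phi(z)+1$.

If $\mathcal C(\lambda z)\ge\mathcal C(\hat\beta^o)$, then $\mathcal C(\lambda z)\ge\mathcal C(\beta^*)$, and hence $(1-\kappa)\Phi(z)\le s\phi(a)+1$. Thus $\lambda z\in\mathcal B$, and Theorem 4.3(a) applies. ∎

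The choice of penalty can now be optimized. Define the penalty-free index
$$\Gamma_0=\min_{\beta:\,\|\beta\|_0<s}\frac{n\|\beta-\beta^*\|_\Sigma^2}{2(s-\|\beta\|_0)\log p}.$$
It is related to the separation measures of Shen, Pan and Zhu (2012) and Guo, Zhu and Fan (2020). For diagonal $\Sigma$ it equals $\min_{j\in S}n\Sigma_{jj}\beta_j^{*2}/(2\log p)$.

**Theorem 4.5 (MCP).** *Use MCP with $a\max_j\Sigma_{jj}\le1$ and $a\lambda^2=2(1+\epsilon)^2\log p/n$. Assume Conditions 2–4 and $\Gamma_0\ge(1+\epsilon)^4$. Then the conclusion of Theorem 4.3(a) holds. If the covariates are bounded by a constant $K$ and $a\le K^{-2}$, so does that of Theorem 4.4.*

*Proof.* By (1), $\mu(\sigma)=\sqrt a$, so $\Gamma_2=1+\epsilon$. In the second case $\mu(K)=\sqrt a$ as well.

Let $f(z)=-\|z-\theta\|_\Sigma^2/\{2(1+\epsilon)^2\}$. The bound on $\Gamma_0$ says that
$$f(z)-\tfrac a2\|z\|_0\le-\tfrac a2s\quad\text{for all }z.$$
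Deleting entry $j\in S$ from $\theta$ gives $\Sigma_{jj}\theta_j^2\ge(1+\epsilon)^2a$. Hence $\Gamma_1\ge1+\epsilon$ and $\Phi(\theta)=as/2$. Lemma 2.3 with $\sigma=a^{-1/2}$ and $\kappa=1$ gives $f(z)\le\Phi(z)-\Phi(\theta)$. Thus $\Gamma_3\ge(1+\epsilon)^2$. ∎

This tuning needs only an upper bound on the diagonal of $\Sigma$. When $\Sigma=I$, its signal threshold is $\sqrt{2\log p/n}$. For SCAD with the customary $a=3.7$, Theorem 4.3 shows that the threshold for equality with $\hat\beta^o$ is exactly $3.7$ times as large.

## 5. Lower bounds

We first show that no method can lower the threshold $\Gamma_0=1$, whatever the design.

**Theorem 5.1 (Information bound).** *Let $n^\gamma\le\log p\le n^{1-\gamma}$ and $s\le n$. Fix a Cox model satisfying Condition 2 whose coefficient $\beta^\circ$ has $s-1\ge0$ nonzero entries, uniformly of larger order than $\sqrt{\log p/n}$. Fix $g\in(0,1)$.*

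*There are Cox models $P_j$, $j\in J$, with the same law of $(X(\cdot),T^c)$ and with supports $S_j$ of size $s$, that satisfy Condition 2 with a larger constant and have $\Gamma_0=g+o(1)$. Every selector $\hat S$ satisfies*
$$|J|^{-1}\sum_{j\in J}P_j(\hat S=S_j)\to0.$$

*Proof.* Let $P_0,\Sigma,\bar x$ and the support $S^\circ$ refer to the given model. Let $J=\{j\notin S^\circ:\|\Sigma_{S^\circ j}\|\le1/n\}$, so that $|J|\ge p-Cn^3$. Put $b_j^2=2g\log p/(n\Sigma_{jj})$. Let $P_j$ have coefficient $\beta^\circ+b_je_j$ and baseline hazard $\lambda_0(t)e^{-b_j\bar x_j(t)}$. The hazard is thus multiplied by $e^{x(t)}$, where $x(t)=b_j\,e_j^T\{X(t)-\bar x(t)\}$.

The conditional probability of being at risk changes by at most $\int|e^x-1|e^{\beta^{\circ T}X}d\Lambda_0$, which is $O(b_j)$ in $L^2$. Hence the information changes by $O(b_j)$ in norm, and Condition 2 is preserved.

Consider a competitor with $s-l$ nonzero entries in the definition of $\Gamma_0$. Among competitors with support $S^\circ$, the smallest ratio is $g+o(1)$, by the choice of $J$. Any other competitor misses at least $\max(1,l-1)$ entries of $\beta^\circ$, so its ratio tends to infinity. Thus $\Gamma_0=g+o(1)$.

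The log likelihood ratio for one subject is $\int x\,dN-\int(e^x-1)Ye^{\beta^{\circ T}X}d\Lambda_0$. Under $P_j$ its variance is $O(b_j^2)$, and its mean is
$$E_j\int(xe^x-e^x+1)Ye^{\beta^{\circ T}X}d\Lambda_0=\tfrac12b_j^2\Sigma_{jj}+O(b_j^3).$$
For the whole sample, Chebyshev's inequality gives $P_j(dP_j/dP_0>p^{(1+g)/2})\le C/\log p$. Therefore
$$P_j(\hat S=S_j)\le C/\log p+p^{(1+g)/2}P_0(\hat S=S_j).$$
The events $\{\hat S=S_j\}$ are disjoint, so averaging over $j$ completes the proof. ∎

Next consider the growth conditions. The bound $s\lambda^2=O(1)$ is forced by $\|\beta^*\|\le C_0$ and $\Gamma_1\ge1$, so $\alpha+\delta>1$ is impossible. The following result rules out $2\alpha>1+\delta$, even when $\Gamma_1$ and $\Gamma_3$ are arbitrarily large and $\lambda$ is any constant multiple of $\sqrt{\log p/n}$.

**Theorem 5.2 (Sparsity limit).** *Assume Conditions 1 and 3, and let $s/(n\lambda)\to\infty$. For every constant $A>0$ there are models with covariates in $[-1,1]$ and $\beta_{\min}\ge A\lambda$, satisfying Condition 2 with an absolute constant, in which $\hat\beta^o$ fails to be a local maximizer with probability at least $1/3$ for large $n$.*

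*Proof.* Numbered constants in this proof are absolute. Let $G$ be Bernoulli$(1/2)$, let the $Z_j$ be independent random signs, and put
$$X=(GZ_1,\dots,GZ_s,\,G,\,Z_{s+2},\dots,Z_p)^T.$$
Take $\lambda_0=1$ and censor at a small constant time $\tau\le1$. For $j\le s$, let $\beta_j^*\in\{A\lambda,\ A\lambda+c_1(n\tau)^{-1/2}\}$. Then $\|\beta^*\|=O(n^{-2\gamma})$ and $V(t)=\operatorname{cov}(X)+o(1)$, so Condition 2 holds.

Any two of these models have Kullback–Leibler divergence at most $C_1n\tau\|\beta-\beta'\|^2\le C_1c_1^2s$. Take $c_1$ small. By the Varshamov–Gilbert bound and Fano's inequality, in one of the models $h=\hat\beta^o-\beta^*$ satisfies
$$\|h\|\ge c_2\sqrt{s/(n\tau)}\tag{15}$$
with probability at least $1/2$. Fix that model.

Subjects with $G=0$ have $h^TX=0$. Passing from $\beta^*$ to $\hat\beta^o$ therefore multiplies their weights at $t_k$ by $\exp\{-h^T\bar X(t_k)-d_k\}$, where $d_k=\mathrm{KL}(w_k(\beta^*),w_k(\hat\beta^o))$. Hence
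$$\xi_{s+1}-U_{s+1}(\hat\beta^o)=\sum_k\{1-\bar X_{s+1}(t_k)\}\{1-e^{-h^T\bar X(t_k)-d_k}\}.\tag{16}$$

By (2) with $w'=w$, and by (6), w.o.p. $d_k\ge\|h\|^2/5$ for all $k$. By (5), Lemma 3.1 and Theorem 4.1, w.o.p. $\bar X_{s+1}(t_k)=1/2+o(1)$ and $h^T\bar X(t_k)=o(1)$ for all $k$. Each summand in (16) is then at least $\|h\|^2/13-2|h^T\bar X(t_k)|$. W.o.p. there are at least $n\tau/2$ summands.

The function $\bar x_S(t)$ has norm $O(n^{-2\gamma})$ and a bounded Lipschitz constant. Theorem 4.1, applied in the directions $\bar x_S(t)$ on a time grid of mesh $1/n$, gives $\sup_t|h^T\bar x(t)|=o(s/n)$ w.o.p. Moreover,
$$E\sum_k\|\bar X_S(t_k)-\bar x_S(t_k)\|=\int E\Big\|\sum_iY_ie^{\beta^{*T}X_i}(X_{iS}-\bar x_S)\Big\|\,dt\le C_2\tau\sqrt{ns}.$$
By Markov's inequality, with probability at least $0.9-o(1)$ the sum (16) is at least
$$\tau\{n\|h\|^2/26-20C_2\sqrt{ns}\,\|h\|\}-o(s).$$
If $\tau$ is a small enough absolute constant, this exceeds $cs$ on the event (15). Since $\xi_{s+1}=o_P(n\lambda)$ and $s\gg n\lambda$, we obtain $|U_{s+1}(\hat\beta^o)|>n\lambda$ with probability at least $0.4-o(1)$. This excludes local maximality. ∎

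## 6. Discussion

With NP-dimensionality, only a negligible fraction of the covariates can be appreciably correlated with the true ones. Signal and noise therefore separate, and three indices decide the strong oracle property, apart from boundary cases in which one of them tends to one. Theorem 4.3 is sharp for each parameter value. Theorems 4.5 and 5.1 together are sharp in the minimax sense.

Our assumptions are not nested with those of Bradic, Fan and Jiang (2011). They allow the LASSO, a penalized oracle and Cramér-type tails, but assume uniform convergence of the risk set averages and a bound on empirical correlations. Their theorem is stated for every $\alpha<1$. Its proof bounds an integral against $d\bar N$ by the supremum of the integrand, omitting the factor $\bar N(\tau)$. Theorem 5.2 shows that, under our conditions, a restriction on $s$ is unavoidable.

Several questions remain open. We do not give a polynomial-time algorithm that finds the global maximizer at the threshold. We do not know whether $\alpha<1/2$ is necessary for unbounded covariates. Finally, Condition 2 bounds the spectrum of $\Sigma$, so designs with pervasive factors need a separate analysis.
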